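\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{mrule}{Rule}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Day-Ahead Market Power Mitigation with an Unmitigated Real-Time Market: Guarantees for Every Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A day-ahead market power mitigation (MPM) policy replaces generators' day-ahead offers with cost estimates and leaves the real-time market alone. We ask what such a policy guarantees when nothing is known about real-time competition. Costs and network constraints are convex, estimates do not understate costs, and loads are inelastic, know their own demand and own no generation. The real-time market is any mechanism that forces no loss on generators, charges nothing to balanced loads and runs no deficit. If the non-strategic net demand has a positive density, we show that every equilibrium, even with colluding generators, costs no more than the optimal dispatch, at estimated costs, for an explicit mean-preserving perturbation of demand. A similar inequality bounds load payments. For a single bus with quadratic costs and reserve units, without uncertainty or over-scheduling, we give a tight price of anarchy in terms of the estimation error and the largest load's share. With stepwise costs and no uncertainty, marginal pricing can be arbitrarily inefficient, and we propose an averaged price that restores a guarantee. With exact estimates and load limits that come in equal pairs, its worst-case loss is within a universal constant factor of the best possible day-ahead policy, in every network with spill and emergency supply.
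\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{lectricity} is usually settled twice. A day-ahead market schedules most of the energy, and a real-time market prices the deviations from that schedule. An operator worried about market power can replace offers with \emph{default bids}, its own estimates of generator costs, in either stage. Mitigating the day-ahead stage alone is attractive, because real-time trading can then correct bad estimates. However, generators still set real-time prices, and loads gain from moving demand out of the day-ahead market. The distortion might simply migrate to the stage that is left free.

Bansal, Chen, You and Mallada~\cite{bcym} turned this question into an equilibrium problem. They consider one bus, quadratic costs, linear supply functions and loads that bid quantities. For identical generators, and under a restriction on the numbers of participants, they compute the symmetric equilibrium under day-ahead mitigation and find it comparatively resistant to manipulation. They call for further analysis with capacity and network constraints. Such an analysis cannot easily proceed by computing an equilibrium. Their symmetric equilibrium may fail to exist, while unrestricted supply functions admit a continuum of equilibria~\cite{km}.

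This paper bounds all equilibria at once. We keep the mitigated day-ahead market and the quantity-bidding loads of~\cite{bcym}, and allow general convex costs and constraints. Loads know their demand, and default bids are at least costs. The real-time market need only obey three settlement rules. Our bounds contain no measure of competition among generators. What matters instead is the quality of the estimates and the size of the individual \emph{loads}.

The contributions are as follows.
\begin{enumerate}
\item When the non-strategic net demand has a positive density, we bound the cost and the payments of every equilibrium by a planner's cost for a perturbed demand with the same mean (Theorem~\ref{thm:main}). With independent Laplace noise and single-bus loads, all strategic behavior together costs no more than scaling up that noise by an explicit factor. With exact estimates and bounded prices, the efficiency loss and any overpayment vanish as loads become small, even against a monopolist.

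\item For one bus with quadratic costs and no uncertainty, let default bids be at most $\kappa$ times cost and let $s$ be the largest load's share. If loads cannot over-schedule, the ratio of equilibrium cost to optimal cost is at most
\[
1+\frac{(\kappa-1+\kappa s)^2}{2\kappa-1}.
\]
Equal loads attain this value in a uniform-price auction with a reserve unit. The bound also holds, with unrestricted schedules, for all pure equilibria of the model in~\cite{bcym} (Theorem~\ref{thm:quad}).

\item With stepwise costs and no uncertainty, the same ratio is unbounded, even for exact estimates and any number of equal loads (Theorem~\ref{thm:step}).

\item For loads with known limits, we give an averaged day-ahead price whose guarantee needs no uncertainty (Theorem~\ref{thm:avg}). We also prove a lower bound for all day-ahead policies, including those with personalized nonlinear payments (Theorem~\ref{thm:lower}). With exact estimates, paired load limits and arbitrarily costly feasible dispatches, the two bounds determine the best worst-case loss in each network within a factor of $72$ (Corollary~\ref{cor:minimax}).
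\end{enumerate}

\textit{Related work:}
The closest studies are~\cite{bcym} and its sequels~\cite{intercept,ejor}, which solve for equilibria under default-bid policies with prescribed parametric bids. Strategic scheduling by loads and virtual traders is analyzed in~\cite{you,capponi}. Koumpis et al.~\cite{koumpis} show that a consumer's gain from under-reporting vanishes in large markets while a prosumer's does not, and they design a leave-one-out penalty. Efficiency bounds for single-stage supply function markets~\cite{jt,xiao} rest on competition among suppliers. The competitive effect of forward positions goes back to~\cite{av}.

Our method has two sources. Summing one deviation per player is the smoothness argument of~\cite{rough,st}. Babaioff, Immorlica, Li and Lucier~\cite{after} showed that smoothness guarantees survive any voluntary aftermarket without a deficit, and Lemma~\ref{lem:safe} adapts their idea. They also showed that uniform-price auctions can lose most of their welfare to an aftermarket, and they recover constant fractions of it by other designs. The second source is the use of uncertainty to limit price impact in large auctions~\cite{swinkels,feldman,cole}. We add a way to turn the price impact of all loads into a perturbation of demand, which gives finite-market bounds without constants that depend on the network. We also add the matching lower bounds. Averaging gradients over random perturbations is standard in optimization~\cite{duchi}.

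\textit{Paper Organization:}
Section~\ref{sec:model} sets up the market. Section~\ref{sec:impact} analyzes day-ahead mitigation with marginal prices, and Section~\ref{sec:policies} compares all day-ahead policies. Sections~\ref{sec:num}--\ref{sec:concl} give numerical values, limitations and conclusions. Proofs are in the appendices.

\subsubsection*{Notation}
We write $a\cdot b$ for the inner product, $a\circ b$ for the entrywise product, and $a^+=\max\{a,0\}$. The index $-l$ refers to all loads but $l$. All maps are measurable, and random variables whose expectations appear are assumed integrable.

\section{Market Model}\label{sec:model}

This section describes the planner's problem, the two stages, the participants and the equilibrium concept.

\subsection{Social Planner Problem}

There are $N$ buses, $G$ generators and $L$ loads. Generator $j$ has a convex cost $C_j:\R\to\R$, and $C(g)=\sum_j C_j(g_j)$. A convex set $\mathcal F\subseteq\R^G\times\R^N$ contains the pairs $(g,z)$ for which dispatch $g$ can serve the nodal withdrawals $z$. It may encode capacities, line limits and contingency constraints. The operator's default bids are convex functions $\hat C_j:\R\to\R$ with $\hat C_j\ge C_j$ at feasible outputs. They are \emph{exact} if $\hat C_j=C_j$. Define
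\begin{equation}\label{eq:V}
V(z)=\min_{g:(g,z)\in\mathcal F}C(g),\qquad
\hat V(z)=\min_{g:(g,z)\in\mathcal F}\sum\nolimits_j\hat C_j(g_j).
\end{equation}
We assume that both minima are attained for every $z\in\R^N$, so that $V$ and $\hat V$ are finite and convex. This holds in~\cite{bcym}. In a constrained network, feasibility for every $z$ comes from spill and emergency supply at each bus. An emergency unit counts as a generator that always offers its cost.

Load $l$ has an inelastic demand $d_l\in\R^N$, which may be spread over several buses, and $d=\sum_l d_l$. A load with $d_l=0$ is a \emph{virtual bidder}. There is also a non-strategic net demand $\xi\in\R^N$, the \emph{background}, such as passive consumption less self-scheduled renewable output. The optimal expected cost is $\E V(\xi+d)$.

\subsection{Two-Stage Market Mechanism}

\subsubsection{Day-Ahead Market}
Without observing $\xi$, each load submits a quantity $d_l^d$ from a set that contains $d_l$. The operator observes $\xi$ and clears the total
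\[
y=\xi+\sum\nolimits_l d_l^d
\]
against the default bids. It schedules a minimizer $g^d$ of the problem $\hat V(y)$. Under \emph{marginal pricing}, load $l$ pays $\lambda(y)\cdot d_l^d$, where $\lambda(y)\in\partial\hat V(y)$ is a fixed selection of nodal prices. Generators receive a revenue determined by the day-ahead outcome, whose form will not matter.

\subsubsection{Real-Time Market}
Generators next choose real-time actions, for example supply functions. Their choices may depend on any information about the first stage. A mechanism selects a dispatch $g$ with $(g,\xi+d)\in\mathcal F$, pays $q_j$ to generator $j$ and charges $\tau_l$ to load $l$. These transfers may have either sign.

\subsubsection{Market Rules}
The real-time market is \emph{admissible} if it obeys three rules.

\begin{mrule}[No forced loss]\label{r1}
Each generator has an action that ensures $q_j\ge C_j(g_j)-C_j(g_j^d)$, whatever the others do.
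\end{mrule}
\begin{mrule}[No charge without imbalance]\label{r2}
If $d_l^d=d_l$, then $\tau_l\le0$.
\end{mrule}
\begin{mrule}[No deficit]\label{r3}
$\sum_j q_j\le\sum_l\tau_l$.
\end{mrule}

Nodal pricing of deviations, with convex offers and the same DC network in both stages, is admissible. A truthful offer gives Rule~\ref{r1}, and Rule~\ref{r2} is immediate. Rule~\ref{r3} is revenue adequacy~\cite{hogan}: at real-time prices, the real-time flows earn at least as much congestion rent as the day-ahead flows.

In the auction of~\cite{bcym}, a zero slope gives Rule~\ref{r1}. That auction can fail to clear when the slopes sum to zero. Our proofs use feasibility and Rule~\ref{r3} only for equilibrium play, so they cover every equilibrium in which it clears.

\subsection{Participant Behavior}

Generator $j$ maximizes the expectation of its day-ahead revenue plus $q_j-C_j(g_j)$. Any group of generators may form a cartel, which counts as one participant that maximizes its joint profit. Load $l$ owns no generation and minimizes the expectation of its total payment $\rho_l$, which is its day-ahead payment plus $\tau_l$.

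\subsection{Market Equilibrium}

\begin{definition}
An \emph{$\eta$-equilibrium} is a random strategy profile, independent of $\xi$, such that no participant $i$ can gain more than $\eta_i\ge0$ in expectation by committing to a fixed strategy, where $\sum_i\eta_i\le\eta$. An \emph{equilibrium} is a $0$-equilibrium.
\end{definition}

These are the coarse correlated equilibria. They include all pure, mixed and subgame-perfect Nash equilibria. They also describe learning that does not converge. If the market is repeated with a fresh independent background each day, then play on a uniformly random day is an $\eta$-equilibrium, where $\eta_i$ bounds the expected average regret of participant $i$.

We use only one deviation per participant. A generator can play its action from Rule~\ref{r1}, and a load can schedule its whole demand. The following lemma holds for any day-ahead payment rule.

\begin{lemma}\label{lem:safe}
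Let $\rho_l^\circ$ be the day-ahead payment of load $l$ if it alone changes its bid to $d_l$. With an admissible real-time market, every $\eta$-equilibrium satisfies
\begin{equation}\label{eq:safe}
\E C(g)\le\E C(g^d)+\sum\nolimits_l\E\tau_l+\eta_{\rm gen},
\qquad
\E\rho_l\le\E\rho_l^\circ+\eta_l,
\end{equation}
where $\eta_{\rm gen}$ is the sum of the $\eta_i$ over generators and cartels.
\end{lemma}

The proof is in Appendix~\ref{app:main}.

\section{Understanding the Impact of the MPM Policy}\label{sec:impact}

We first recall two benchmarks and then analyze day-ahead mitigation with marginal pricing.

\subsection{Standard Market and Real-Time MPM Policy}

Without mitigation, a monopolist facing inelastic demand can charge the price cap in both stages. With real-time mitigation, the final dispatch minimizes default cost, so its expected true cost is at most $\E\hat V(\xi+d)$. This bound is independent of behavior, but the dispatch is tied to the estimates. We now show that day-ahead mitigation has a guarantee of the same form.

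\subsection{Day-Ahead MPM Policy with an Uncertain Background}

Suppose that $\xi$ has a positive density $f$ on $\R^N$, and define
\begin{equation}
m_l=\frac{f(\xi-d_l)}{f(\xi)},\qquad\text{so that }\E m_l=1 .
\end{equation}
These weights depend only on the data of the market.

\begin{theorem}\label{thm:main}
Let $\xi$ have a positive density and let the real-time market be admissible. Suppose that each load with $d_l\ne0$ bids a nonnegative multiple of $d_l$. Virtual bidders may take any positions. Then, for every $\eta$-equilibrium, every set $\mathcal S$ of loads and every $t\ge0$,
\begin{equation}\label{eq:main}
\E C(g)+t\sum_{l\in\mathcal S}\E\rho_l
\le\E W\Big(\xi+\sum_l m_ld_l+t\sum_{l\in\mathcal S}m_ld_l\Big)+(1+t)\eta,
\end{equation}
where $W=\hat V$. If $C_j(g_j)=c_jg_j^2/2$ and $\hat C_j=\kappa_jC_j$, with $c_j>0$ and $1\le\kappa_j\le\kappa$ for all $j$, then \eqref{eq:main} also holds with $W=\frac{\kappa^2}{2\kappa-1}V$.
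\end{theorem}

The proof is in Appendix~\ref{app:main}. For $t=0$, the theorem compares the market with a planner whose demand has the same mean but is more variable. For $t>0$, it bounds the bill of any group of loads, because $C(g)\ge V(\xi+d)$. For quadratic costs, the estimation error enters only at second order, through the factor $1+(\kappa-1)^2/(2\kappa-1)$, in every network.

For Laplace noise, the perturbation can be replaced by a change of scale.

\begin{corollary}\label{cor:laplace}
In Theorem~\ref{thm:main}, let each load $l$ consume $a_l\ge0$ at a single bus. Let $\xi=b+\zeta$, where $b$ is fixed and the $\zeta_n$ are independent with densities $e^{-|u|/\sigma_n}/(2\sigma_n)$. Then
\[
\E C(g)\le\E W\big(b+d+(1+h)\circ\zeta\big)+\eta,
\qquad
h_n=\sum_{l\text{ at bus }n}\frac{a_l}{\sigma_n}\big(e^{a_l/\sigma_n}-1\big).
\]
\end{corollary}

When each load is small compared with the noise, $h_n$ is close to $\sum a_l^2/\sigma_n^2$. For any positive density, small loads give competitive performance.

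\begin{corollary}\label{cor:limit}
In Theorem~\ref{thm:main}, let default bids be exact and let all day-ahead prices be at most $\Lambda$ in absolute value. Then
\[
\E C(g)-\E V(\xi+d)\le\Lambda\delta+\eta,\qquad
\delta=\sum\nolimits_l\|d_l\|_1\,\E|m_l-1| .
\]
Keep $V$, $f$ and $d$ fixed, take $d_l\ge0$, and let $\max_l\|d_l\|_1\to0$ and $\eta\to0$. Then $\delta\to0$ and
\[
\limsup\sum\nolimits_{l:d_l\ne0}\E\rho_l\le\E\big[\nabla V(\xi+d)\cdot d\big],
\]
which is the competitive payment. If $\xi$ is Gaussian and $\max_l\|d_l\|_1=O(1/L)$, then $\delta=O(1/L)$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}. Neither requires more than one generating firm.

\subsection{Day-Ahead MPM Policy without Uncertainty}

Now take one bus, $\xi=0$, $d_l\ge0$ and $d>0$, and let $s=\max_l d_l/d$. In a \emph{quadratic market}, generators have costs $c_jg_j^2/2$ and default bids $\kappa_jc_jg_j^2/2$, with $c_j>0$ and $1\le\kappa_j\le\kappa$. Put $a=(\sum_j1/c_j)^{-1}$, so that the competitive price is $ad$.

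The \emph{basic} version has unrestricted outputs and exact balance, as in~\cite{bcym}. The version \emph{with reserves} has nonnegative outputs, free spill and additional units with constant marginal costs. For each such unit, the true marginal cost is at least $ad$ and the default marginal cost is at least $\kappa ad$. In both versions $V(d)=ad^2/2$.

Our examples use the following \emph{uniform-price auction} in real time. Each generator offers a finite, nondecreasing, convex cost on $[0,\infty)$. Spill is free, and an emergency unit offers unlimited supply at a price cap $\bar p$. The operator minimizes offered cost and settles all deviations at the largest multiplier of the balance constraint. This auction is admissible.

\begin{theorem}\label{thm:quad}
Consider an equilibrium of a quadratic market with an admissible real-time market. Suppose that either
\begin{enumerate}
\item[(i)] every load bids in $[0,d_l]$; or
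\item[(ii)] the market is basic, the equilibrium is pure, and all load imbalances settle at a single real-time price.
\end{enumerate}
Then
\begin{equation}\label{eq:poa}
\frac{\E C(g)}{V(d)}\le1+\frac{(\kappa-1+\kappa s)^2}{2\kappa-1}.
\end{equation}
For every $\kappa\ge1$ and $L\ge1$, there is a market with reserves and $L$ equal loads, satisfying (i), in which the uniform-price auction has a pure subgame-perfect equilibrium that attains \eqref{eq:poa}.
\end{theorem}

The proof is in Appendix~\ref{app:quad}. With exact default bids and equal loads, the worst ratio is therefore $1+1/L^2$. Case (ii) covers the pure equilibria of~\cite{bcym}, with heterogeneous generators and any number of participants.

Theorem~\ref{thm:main} uses uncertainty, and Theorem~\ref{thm:quad} uses smooth costs. With neither, the policy can fail.

\begin{theorem}\label{thm:step}
For every $L\ge1$ and $\beta\in(0,1/2)$, there is a single-bus market with $\xi=0$, piecewise linear costs, exact default bids and $L$ equal loads bidding in $[0,d_l]$, in which the uniform-price auction has a pure subgame-perfect equilibrium with $C(g)=V(d)/\beta>0$.
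\end{theorem}

The proof is also in Appendix~\ref{app:quad}. The loads hold day-ahead demand just below a step of the supply curve. A load that scheduled its whole demand would trigger the step on all of its purchases, so each accepts expensive real-time energy instead.

\section{Equilibrium Analysis across Day-Ahead Policies}\label{sec:policies}

We now ask how well any day-ahead policy can do without help from uncertainty. We return to the general network and fix $\xi=b$. Each load has a public \emph{limit} $w_l\in\R^N\setminus\{0\}$. Its demand is $d_l=u_lw_l$ and its bid is $d_l^d=x_lw_l$, where $u_l,x_l\in[0,1]$. The operator does not know $u_l$. Let $\omega_1,\dots,\omega_L$ be independent uniform signs, and define the \emph{scheduling noise}
\[
Z=\sum\nolimits_l\omega_lw_l,\qquad Z_{-l}=Z-\omega_lw_l .
\]

\subsection{Averaged Pricing}

Under \emph{averaged pricing}, the operator schedules $g^d$ as before and charges load $l$ the nodal prices
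\begin{equation}
\bar\lambda_l(y)=\E\,\lambda(y+Z_{-l}).
\end{equation}
These prices are deterministic. They agree for loads with equal limits, and they equal the marginal prices if $\lambda$ is affine. The noise enters only the price calculation.

\begin{theorem}\label{thm:avg}
Under averaged pricing and any admissible real-time market, every $\eta$-equilibrium satisfies, for all $t\ge0$,
\begin{equation}\label{eq:avg}
\E C(g)+t\sum\nolimits_l\E\rho_l\le\E\hat V\big(b+(1+t)d+(3+t)Z\big)+(1+t)\eta .
\end{equation}
For all bids, the loads' total day-ahead payment is at least $\hat V(y)-\E\hat V(b+2Z)$.
\end{theorem}

The proof is in Appendix~\ref{app:avg}. The last statement says that the loads pay for their incremental default cost $\hat V(y)-\hat V(b)$, up to the cost of noise $2Z$ at $b$.

\subsection{Comparison with Every Day-Ahead Policy}

A \emph{day-ahead policy} maps each $x\in[0,1]^L$ to payments $\varphi_l(x)\in\R$ and to a dispatch $g^d(x)$ that serves $b+\sum_lx_lw_l$. It may depend on the true costs, the network, $b$, the limits and even the aggregate demand $d$. It may not otherwise depend on $u$.

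We say that the limits are \emph{paired} if the loads can be split into pairs with equal $w_l$. We say that \emph{waste is feasible} if, for every $z$, the cost $C$ is unbounded above on the dispatches that serve $z$. This holds with unlimited spill and costly emergency supply, and in the model of~\cite{bcym} when $G\ge2$.

\begin{theorem}\label{thm:lower}
Suppose that the limits are paired and waste is feasible. For every $b$ and every day-ahead policy, there are demands with $d=\frac12\sum_lw_l$, an admissible real-time market and a pure subgame-perfect equilibrium such that
\[
C(g)\ge\E V\big(b+d+\tfrac12Z\big).
\]
\end{theorem}

The same noise thus appears in the upper and lower bounds. Define the \emph{worst-case loss} of a policy as the supremum of $\E C(g)-V(b+d)$ over backgrounds $b$, demands $u$, admissible real-time markets and equilibria. Let
\begin{equation}
\Gamma=\sup_{z\in\R^N}\Big[\E V\big(z+\tfrac12Z\big)-V(z)\Big].
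\end{equation}

\begin{corollary}\label{cor:minimax}
With exact default bids, averaged pricing has worst-case loss at most $72\,\Gamma$. If the limits are paired and waste is feasible, every day-ahead policy has worst-case loss at least $\Gamma$.
\end{corollary}

Both proofs are in Appendix~\ref{app:lower}. The comparison holds separately for each network and each cost profile. Up to a constant, the unavoidable worst-case cost of a free real-time market is the extra cost a planner would face if each load chose between zero and its limit by tossing a coin.

\section{Numerical Study}\label{sec:num}

The numbers in this section are evaluations of the formulas above. Table~\ref{tab} gives the bound \eqref{eq:poa}. The column $s=2/3$ is close to the two-load example of~\cite{bcym}. A $10\%$ overestimate has little effect by itself, whereas a concentrated demand side has a large one.

\begin{table}[h]
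\caption{Bound on excess cost in a quadratic market}\label{tab}
\centering
\begin{tabular}{c|cccc}
\hline
 & $s=2/3$ & $s=1/3$ & $s=1/10$ & $s\to0$\\
\hline
$\kappa=1$ & $44.4\%$ & $11.1\%$ & $1.0\%$ & $0$\\
$\kappa=1.1$ & $57.9\%$ & $18.1\%$ & $3.7\%$ & $0.8\%$\\
\hline
\end{tabular}
\end{table}

For Corollary~\ref{cor:laplace}, take a bus with $100$~MW of strategic demand and $\sigma_n=50$~MW. The noise is scaled by about $1.04$ if the demand belongs to $100$ equal loads, by $1.44$ for $10$ equal loads, and by $13.8$ for a single load.

For Corollary~\ref{cor:minimax}, take one bus with feasible waste, $L$ even and $w_l=1/L$. If $V(z)=az^2/2$, then $\Gamma=a/(8L)$. If $V(z)=\Lambda z^+$, then $\Gamma=\Lambda\,\E|Z|/4\sim\Lambda/\sqrt{8\pi L}$. The best worst-case loss is therefore of order $1/L$ for quadratic costs and $1/\sqrt L$ for a step. The first rate exceeds the $1/L^2$ of Theorem~\ref{thm:quad} because loads may now over-schedule and face different real-time charges.

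\section{Discussions}\label{sec:disc}

\subsection{Limitations of the Study}

Loads know their own demand. Suppose instead that $d_l$ is a forecast, and that a load which schedules it faces an expected real-time charge of at most $e_l$, whatever the others do. Then $\eta_l+e_l$ replaces $\eta_l$ in \eqref{eq:safe}, so \eqref{eq:main} and \eqref{eq:avg} hold with $\eta+\sum_le_l$ in place of $\eta$. For a single-bus load with realized demand $D_l$ and real-time prices in $[0,\bar p]$, one may take $e_l=\bar p\,\E(D_l-d_l)^+$. This term can be large.

The model has one interval and convex costs. It excludes loads that own generation, whose incentives differ~\cite{koumpis}. We bound all equilibria but do not prove that exact equilibria always exist.

The negative results concern worst cases. The equilibria in Theorems~\ref{thm:quad} and~\ref{thm:step} use offers below cost, and a refinement might remove them. The real-time market in Theorem~\ref{thm:lower} is constructed against the policy. It limits guarantees that rest on Rules~\ref{r1}--\ref{r3}, and a particular auction may do better. The constant $72$ is not optimized.

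\subsection{Implications for Policymakers}

Day-ahead mitigation works by giving each load an alternative to the real-time market. That alternative is valuable when a load can schedule its full demand without moving the expected day-ahead price much. An operator assessing the policy should therefore compare the sizes of individual loads with the background uncertainty and with the steps in the default supply curve. Where steps are sharp and uncertainty is small, averaged prices restore a guarantee without changing the dispatch rule.

\section{Conclusions}\label{sec:concl}

In a convex market whose loads know their demand, mitigating the day-ahead stage bounds cost and payments under every admissible real-time market, provided that the background has a positive density or prices are averaged. The bounds need no competition among generators. They compare the market with a planner who uses the default bids and faces noisier demand. Under the conditions of Corollary~\ref{cor:minimax}, the cost of this noise is, up to a constant, the best guarantee available to any day-ahead policy.

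\appendices

\section{Proofs of Lemma~\ref{lem:safe} and Theorem~\ref{thm:main}}\label{app:main}

\emph{Lemma~\ref{lem:safe}.}
Let a generator, or every member of a cartel, always play the action in Rule~\ref{r1}. This leaves the day-ahead outcome unchanged. Adding the equilibrium conditions for these deviations gives
\[
\E\Big[\sum\nolimits_jq_j-C(g)\Big]\ge-\E C(g^d)-\eta_{\rm gen}.
\]
Rule~\ref{r3} now gives the first inequality in \eqref{eq:safe}. By Rule~\ref{r2}, a load that bids $d_l$ pays at most $\rho_l^\circ$, however the generators react. This gives the second inequality. \hfill$\blacksquare$

We repeatedly use the monotonicity of subgradients in the following form:
\begin{equation}\label{eq:mono}
r\mapsto v\cdot\lambda(z+rv)\ \text{is nondecreasing on }\R,\quad\text{for all }z,v\in\R^N .
\end{equation}

\emph{Theorem~\ref{thm:main}.}
Let $d_l\neq0$ and $d_l^d=x_ld_l$ with $x_l\ge0$. By \eqref{eq:mono},
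\[
\rho_l^\circ=d_l\cdot\lambda\big(y+(1-x_l)d_l\big)\le d_l\cdot\lambda(y+d_l).
\]
Condition on the bids, which are independent of $\xi$, and write $X=\sum_kd_k^d$. A change of variables gives
\[
\int d_l\cdot\lambda(X+\xi+d_l)f(\xi)\,d\xi=\int d_l\cdot\lambda(X+\xi)f(\xi-d_l)\,d\xi .
\]
Together with \eqref{eq:safe}, this yields
\begin{equation}\label{eq:bill}
\E\rho_l\le\E\big[\lambda(y)\cdot m_ld_l\big]+\eta_l .
\end{equation}
The same holds for a virtual bidder, since then $\rho_l^\circ=0$.

Let $z$ be the argument of $W$ in \eqref{eq:main}. We have $\sum_l\tau_l=\sum_l\rho_l-\lambda(y)\cdot(y-\xi)$. Hence \eqref{eq:safe} and \eqref{eq:bill} give
\[
\E C(g)+t\sum_{l\in\mathcal S}\E\rho_l\le\E\big[C(g^d)+\lambda(y)\cdot(z-y)\big]+(1+t)\eta .
\]
It remains to prove, for all $y$ and $z$, that
\begin{equation}\label{eq:support}
C(g^d)+\lambda(y)\cdot(z-y)\le W(z).
\end{equation}
For $W=\hat V$, this follows from $C(g^d)\le\hat V(y)$ and the subgradient inequality.

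For quadratic costs, let $g^*$ attain $V(z)$. For $\theta\in(0,1]$, the dispatch $g^d+\theta(g^*-g^d)$ serves $y+\theta(z-y)$. Therefore
\[
\theta\,\lambda(y)\cdot(z-y)\le\hat V\big(y+\theta(z-y)\big)-\hat V(y)
\le\sum\nolimits_j\big[\hat C_j(g_j^d+\theta(g_j^*-g_j^d))-\hat C_j(g_j^d)\big].
\]
Divide by $\theta$ and let $\theta\to0$. The left side of \eqref{eq:support} is then at most
\[
\sum_jc_j\Big[\kappa_jg_j^dg_j^*-\big(\kappa_j-\tfrac12\big)(g_j^d)^2\Big]
\le\sum_j\frac{\kappa_j^2}{2\kappa_j-1}\,\frac{c_j(g_j^*)^2}{2},
\]
where we maximized over each $g_j^d$. The function $k^2/(2k-1)$ is increasing for $k\ge1$, so \eqref{eq:support} follows. \hfill$\blacksquare$

\section{Proofs of Corollaries~\ref{cor:laplace} and~\ref{cor:limit}}\label{app:cor}

\emph{Corollary~\ref{cor:laplace}.}
Fix a bus, drop its index, and let $f$ denote its Laplace density. For a load at this bus,
\[
m_l=\exp\big((|\zeta|-|\zeta-a_l|)/\sigma\big),
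\]
which is nondecreasing in $\zeta$. Put $A=\zeta+\sum_la_l(m_l-1)$ and $B=(1+h)\zeta$, where the sum is over the loads at the bus. Both have mean zero, and $A$ is nondecreasing in $\zeta$. For every $u\in\R$,
\begin{align*}
\E[\zeta\,\mathbf 1_{\zeta>u}]&=\sigma(|u|+\sigma)f(u)\ge\sigma^2f(u),\\
\E[(m_l-1)\mathbf 1_{\zeta>u}]&=\int_{u-a_l}^uf(v)\,dv\le\sigma\big(e^{a_l/\sigma}-1\big)f(u).
\end{align*}
The second line uses $f(v)\le e^{|u-v|/\sigma}f(u)$. By the definition of $h$, we get $\E[(B-A)\mathbf 1_{\zeta>u}]\ge0$.

Let $\psi$ be convex and Lipschitz, with right derivative $\psi'$. Then $\psi'(A)$ is a bounded nondecreasing function of $\zeta$. It is thus almost surely a constant plus a nonnegative mixture of the indicators $\mathbf 1_{\zeta>u}$. Consequently
\[
\E\psi(B)-\E\psi(A)\ge\E[\psi'(A)(B-A)]\ge0 .
\]
Monotone approximation extends $\E\psi(A)\le\E\psi(B)$ to all convex $\psi:\R\to\R$. The buses are independent, so we may replace $A$ by $B$ one coordinate at a time in \eqref{eq:main} with $t=0$. \hfill$\blacksquare$

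\emph{Corollary~\ref{cor:limit}.}
The function $V$ is $\Lambda$-Lipschitz for $\|\cdot\|_1$. Take $\mathcal S=\{l:d_l\ne0\}$ in \eqref{eq:main} to get
\[
\E C(g)+t\sum_{l\in\mathcal S}\E\rho_l\le\E V\big(\xi+(1+t)d\big)+(1+t)(\Lambda\delta+\eta).
\]
The case $t=0$ is the first claim. Next, $\E|m_l-1|=\int|f(v-d_l)-f(v)|\,dv$, and $\sum_l\|d_l\|_1=\|d\|_1$ when all $d_l\ge0$. Translation is continuous on integrable functions, so $\delta\to0$. Since $C(g)\ge V(\xi+d)$, for each $t>0$ we obtain
\[
\limsup\sum_{l\in\mathcal S}\E\rho_l\le\frac1t\,\E\big[V(\xi+d+td)-V(\xi+d)\big].
\]
Let $t\to0$. Because $V$ is differentiable almost everywhere, dominated convergence gives the payment bound. Finally, for a Gaussian with covariance $\Sigma$, Pinsker's inequality gives $\E|m_l-1|\le(d_l\cdot\Sigma^{-1}d_l)^{1/2}$, and the rate follows. \hfill$\blacksquare$

\section{Proofs of Theorems~\ref{thm:quad} and~\ref{thm:step}}\label{app:quad}

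\emph{The bound \eqref{eq:poa}.}
Let $\hat a=(\sum_j1/(\kappa_jc_j))^{-1}\le\kappa a$ and $r_l=d_l-d_l^d$. In the basic market, $\lambda(y)=\hat ay$ and $g_j^d=\lambda(y)/(\kappa_jc_j)$ for all $y$. With reserves, the same holds for $y\in[0,d]$, and the reserve units are not scheduled. In case (i), the day-ahead total stays in $[0,d]$ after any deviation. In both cases, therefore, $\rho_l^\circ=\hat a(y+r_l)d_l$. Subtracting the day-ahead payment $\hat ay(d_l-r_l)$ in \eqref{eq:safe} gives
\begin{equation}\label{eq:tau}
\E\tau_l\le\E\big[\hat a(y+d_l)r_l\big].
\end{equation}
In case (i), $r_l\ge0$ and $d_l\le sd$. Hence
\begin{equation}\label{eq:Phi}
\E C(g)\le\E\Phi_s(y),\qquad\Phi_s(y)=C(g^d)+\hat a(y+sd)(d-y).
\end{equation}
In case (ii), \eqref{eq:tau} reads $\lambda^rr_l\le\hat a(y+d_l)r_l$, where $\lambda^r$ is the real-time price, and $\sum_l\tau_l=\lambda^r(d-y)$. If $y<d$, some $r_l$ is positive, so $\lambda^r\le\hat a(y+sd)$ and \eqref{eq:Phi} holds. If $y>d$, some $r_l$ is negative, so $\lambda^r\ge\hat ay$ and \eqref{eq:Phi} holds with $\Phi_0$. If $y=d$, then \eqref{eq:Phi} follows directly from \eqref{eq:safe}.

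Write $\lambda=\hat ay$ and $\alpha=\kappa^2/(2\kappa-1)$. Then
\[
C(g^d)-\lambda y=-\lambda^2\sum_j\frac{2\kappa_j-1}{2\kappa_j^2c_j}\le-\frac{\lambda^2}{2\alpha a}.
\]
It follows that
\[
\Phi_s(y)\le-\frac{\lambda^2}{2\alpha a}+(1-s)d\lambda+s\kappa ad^2
\le\frac{ad^2}{2}\big[\alpha(1-s)^2+2\kappa s\big].
\]
The bracket equals the right side of \eqref{eq:poa}. That expression is increasing in $s\ge0$, so it also covers $\Phi_0$.

The two examples share a real-time equilibrium. Besides the emergency unit, they have a \emph{main} generator with nondecreasing cost $C_1$ and a \emph{reserve} unit with constant marginal cost $c_0>0$.

\begin{lemma}\label{lem:rt}
Suppose that the main generator alone is scheduled day-ahead, at $y\in[0,d]$. Let $p\in[c_0,\bar p]$ be at least the slope of $C_1$ on $[0,y]$. Then the uniform-price auction has a Nash equilibrium with price $p$, in which the main generator produces $y$ and the reserve unit produces $d-y$.
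\end{lemma}

\begin{IEEEproof}
Let $\bar g_j$ be the stated outputs, and let each of the two generators offer $p(g_j-\bar g_j)^+$. The only dispatch with zero offered cost is $\bar g$, and the largest multiplier is $p$. The real-time profits $q_j-C_j(g_j)+C_j(g_j^d)$ are $0$ for the main generator and $(p-c_0)(d-y)\ge0$ for the reserve unit.

Let generator $j$ deviate. The new price lies in $[0,p]$, because spill is free and the rival offers unlimited supply at $p$. At a positive price, nothing is spilled and the rival produces at least its stated output. So $g_j>\bar g_j$ forces a zero price, and the real-time profit is then at most $0$.

Now let $g_j\le\bar g_j$. If $j$ is the reserve unit, it earns at most $(p-c_0)g_j\le(p-c_0)(d-y)$. If $j$ is the main generator and $g_1=y$, it earns $0$. If $g_1<y$, then the rival exceeds its stated output or the emergency unit runs, so the price is $p$. The profit is then $C_1(y)-C_1(g_1)-p(y-g_1)\le0$.
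\end{IEEEproof}

In both examples $d=1$, and each load bids $(1-R)/L$ for some $R\in(0,1]$. Generators follow Lemma~\ref{lem:rt}, with $p=c_0$ after these bids and $p=\bar p$ after all other bids. They are thus in equilibrium in every subgame, and only the loads need checking.

\emph{Tightness in Theorem~\ref{thm:quad}.}
Let $s=1/L$, $C_1(g_1)=g_1^2/2$, $\hat C_1=\kappa C_1$ and $\bar p=2\kappa$. Put
\[
R=\frac{\kappa-1+\kappa s}{2\kappa-1},\qquad
c_0=\kappa(1-R+s)=\frac{\kappa(\kappa+(\kappa-1)s)}{2\kappa-1}\in[1,\bar p].
\]
The reserve unit has default marginal cost $\kappa c_0$, and the emergency unit has an exact default bid. This is a quadratic market with reserves and $a=1$. Each load pays
\[
\kappa s(1-R)^2+c_0sR=\kappa s(1-R+sR).
\]
A load that deviates to $x\in[0,s]$ pays $\kappa x(Y+x)+2\kappa(s-x)$, where $Y=(1-s)(1-R)$. This is nonincreasing in $x$, since $Y+2x\le2$. At $x=s$ it equals $\kappa s(1-R+sR)$, so no deviation helps. The total cost is
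\[
\tfrac12(1-R)^2+c_0R=\tfrac12+(\kappa-1+\kappa s)R-\big(\kappa-\tfrac12\big)R^2
=\frac12\Big[1+\frac{(\kappa-1+\kappa s)^2}{2\kappa-1}\Big],
\]
while $V(1)=1/2$. \hfill$\blacksquare$

\emph{Theorem~\ref{thm:step}.}
Let $C_1(g_1)=(g_1-1+\beta)^+$, $R=\beta+\beta/(2L)<1$, $c_0=1/R>1$ and $\bar p=2c_0$. Then $V(1)=\beta$. For $y\in[0,1]$, the day-ahead market schedules only the main generator, and we break ties against spill. The day-ahead price is $0$ for $y<1-\beta$ and $1$ for $y>1-\beta$, and it is nonnegative at the step.

Each load pays $c_0R/L=1/L$. After a deviation with $y>1-\beta$, the deviator pays at least $1$ for each unit of its demand, hence at least $1/L$. After a deviation with $y\le1-\beta$, its real-time purchase is at least $R/L-\beta/(2L)\ge R/(2L)$. At price $\bar p$, this again costs at least $1/L$. So the profile is an equilibrium, and its cost is $c_0R=1$. \hfill$\blacksquare$

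\section{Proof of Theorem~\ref{thm:avg}}\label{app:avg}

For convex $F:\R^N\to\R$ and numbers $0\le\gamma_l\le\gamma$,
\begin{equation}\label{eq:contract}
F(z)\le\E F\Big(z+\sum\nolimits_l\gamma_l\omega_lw_l\Big)\le\E F(z+\gamma Z).
\end{equation}
Indeed, the middle term is even and convex in each $\gamma_l$, and hence nondecreasing for $\gamma_l\ge0$.

Fix the bids $x$, and let $\E_\omega$ average over the signs only. Define
\[
A_l^\pm=\E_\omega\big[w_l\cdot\lambda(y+Z_{-l}\pm w_l)\big]=\E_\omega\big[(1\pm\omega_l)\,w_l\cdot\lambda(y+Z)\big].
\]
By \eqref{eq:mono}, the day-ahead payment $\varphi_l=x_lw_l\cdot\bar\lambda_l(y)$ is at least $x_lA_l^-$. Since $u_l-x_l\le1$, \eqref{eq:mono} also gives
\[
\rho_l^\circ=u_lw_l\cdot\bar\lambda_l\big(y+(u_l-x_l)w_l\big)\le u_lA_l^+ .
\]
Put
\[
z=b+(1+t)d+\sum\nolimits_l\big(1+(1+t)u_l+x_l\big)\omega_lw_l .
\]
Then $z-(y+Z)=\sum_l[(1+t)u_l(1+\omega_l)-x_l(1-\omega_l)]w_l$. Therefore
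\begin{align*}
\sum\nolimits_l\big[(1+t)\rho_l^\circ-\varphi_l\big]
&\le\E_\omega\big[\lambda(y+Z)\cdot(z-y-Z)\big]\\
&\le\E_\omega\hat V(z)-\E_\omega\hat V(y+Z)\\
&\le\E\hat V\big(b+(1+t)d+(3+t)Z\big)-\hat V(y).
\end{align*}
The second step is the subgradient inequality, and the third uses both sides of \eqref{eq:contract}. Since $\tau_l=\rho_l-\varphi_l$, Lemma~\ref{lem:safe} gives
\[
\E C(g)+t\sum\nolimits_l\E\rho_l\le\E C(g^d)+\sum\nolimits_l\E\big[(1+t)\rho_l^\circ-\varphi_l\big]+(1+t)\eta .
\]
Together with $C(g^d)\le\hat V(y)$, this proves \eqref{eq:avg}.

For the last claim, put $z'=b+\sum_l(1+x_l)\omega_lw_l$. The same steps give
\[
\sum\nolimits_l\varphi_l\ge\sum\nolimits_lx_lA_l^-=\E_\omega\big[\lambda(y+Z)\cdot(y+Z-z')\big]
\ge\hat V(y)-\E\hat V(b+2Z).
\]
This completes the proof. \hfill$\blacksquare$

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}}\label{app:lower}

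\emph{Theorem~\ref{thm:lower}.}
Let $X$ be uniform on $\{0,1\}^L$. Independently, draw $U\in\{0,1\}^L$ by setting $U_l=1$ for one uniformly chosen member of each pair and $U_l=0$ for the other. Every value of $U$ has aggregate demand $d=\frac12\sum_lw_l$, so the policy is the same for all of them. Define
\[
T(x,u)=C(g^d(x))+\sum\nolimits_l\big[\varphi_l(u_l,x_{-l})-\varphi_l(x)\big].
\]
For each $l$, the vector $(U_l,X_{-l})$ has the same law as $X$. The payments thus cancel in expectation, and
\[
\E T(X,U)=\E C(g^d(X))\ge\E V\Big(b+\sum\nolimits_lX_lw_l\Big)=\E V\big(b+d+\tfrac12Z\big).
\]
Fix a realization $(x,u)$ for which $T=T(x,u)$ is at least this large. By Jensen's inequality, $T\ge V(b+d)$. The dispatches that serve $b+d$ form a convex set, on which $C$ is continuous and unbounded above. Hence one of them, $g^*$, has $C(g^*)=T$.

Let the demands be $u$. The real-time market gives each generator a single action and always pays $q_j=C_j(g_j)-C_j(g_j^d)$, so Rule~\ref{r1} holds. After bids $x'$, it acts as follows.
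\begin{itemize}
\item If $x'=x$, it dispatches $g^*$ and charges $\tau_l=\varphi_l(u_l,x_{-l})-\varphi_l(x)$. This charge is zero when $x_l=u_l$, and $\sum_l\tau_l=T-C(g^d(x))=\sum_jq_j$.
\item If $x'=u\ne x$, it keeps the day-ahead dispatch and charges nothing.
\item Otherwise, some load has $x_l'\ne u_l$. The market dispatches optimally, charges $M(x')$ to each such load and charges nothing to the rest. Here $M(x')\ge0$ is large enough that $M(x')\ge\sum_jq_j$ and $\varphi_l(x')+M(x')\ge\varphi_l(u_l,x_{-l})$ for all $l$.
\end{itemize}
Rules~\ref{r2} and~\ref{r3} hold in each case. At $x$, load $l$ pays $\varphi_l(u_l,x_{-l})$ in total. It pays the same after deviating to $u_l$, and at least as much after any other deviation. So $x$ is a subgame-perfect equilibrium with cost $T$. \hfill$\blacksquare$

\emph{Corollary~\ref{cor:minimax}.}
The lower bound follows from Theorem~\ref{thm:lower} by taking the supremum over $b$. By Theorem~\ref{thm:avg} with $t=\eta=0$, the upper bound follows once we show that $\E V(z+3Z)\le V(z)+72\,\Gamma$ for all $z$.

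Let $Z^{(1)},\dots,Z^{(72)}$ be independent copies of $Z$. Adding them one at a time and using the definition of $\Gamma$ gives
\[
\E V\Big(z+\tfrac12\sum\nolimits_iZ^{(i)}\Big)\le V(z)+72\,\Gamma .
\]
Write $\sum_iZ^{(i)}=\sum_lK_lw_l$, where the $K_l$ are independent sums of $72$ uniform signs. The inequality $\binom{2k}{k}4^{-k}\ge1/(2\sqrt k)$ gives
\[
\mu:=\E|K_l|=72\binom{72}{36}2^{-72}\ge6 .
\]
Let $\omega_l$ be the sign of $K_l$, chosen by an independent fair coin when $K_l=0$. These signs are independent and uniform, and $\E[K_l\mid\omega]=\mu\omega_l$. Jensen's inequality and \eqref{eq:contract} give
\[
\E V\Big(z+\tfrac12\sum\nolimits_lK_lw_l\Big)\ge\E V\big(z+\tfrac\mu2Z\big)\ge\E V(z+3Z),
\]
which completes the proof. \hfill$\blacksquare$

\end{document}
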